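\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{mainresult}{Main Instability Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Egen}{\mathcal{E}_{\rm gen}}
\newcommand{\Stab}{\mathrm{Stab}_n}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{ReLU Networks Trained by SGD Generalize without Being Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Ma proved that ReLU networks trained on $n$ examples with bounded cumulative loss have generalization error $O(1/\sqrt n)$, and noted that stability theory offers no such bound. We ask whether these training runs are nevertheless stable. They need not be, even on average. For every $n$ there is a distribution on which resampling one example changes the trained predictor by a constant in expectation. The training time, the input dimension and the constant do not depend on $n$. This holds for two-layer networks of any width with Gaussian initialization, trained by gradient flow or by small-step GD or SGD. In fact, training can evaluate any prescribed Boolean function of a count in the sample, such as its parity. We also show that the expected generalization error can be of order $1/\sqrt n$, with either sign. With a smooth activation, both the instability and the expected error are $O(1/n)$.
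\end{abstract}

\section{Introduction}
There are two standard explanations of why a short run of gradient descent generalizes. One is that the weights stay in a ball of small capacity. The other is stability: no single example has time to influence the result \cite{BE,HRS}. For smooth losses stability gives the better estimate, since at any fixed training time it bounds the expected generalization error by $O(1/n)$.

Wang and Ma \cite{WM} carried out the first argument for ReLU networks. They controlled the parameter norm by a \emph{cumulative loss} and obtained bounds of order $1/\sqrt n$ for gradient flow (GF), gradient descent (GD) and stochastic gradient descent (SGD). Their comparison with stability \cite[Table 1 and Section 6]{WM} records that no stability bound is available for GD or SGD in this setting. This suggests a question.

\begin{quote}
\emph{Are the training runs covered by the cumulative-loss bounds actually stable? If so, is their expected generalization error really $O(1/n)$?}
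\end{quote}

A positive answer is plausible. The known instability of nonsmooth convex problems is caused by the step size and vanishes with it \cite{BFGT}. One might also expect a random initialization to make it unlikely that a perturbation of size $1/n$ matters at a kink. We show that the answer to both questions is no.

\subsection{Main Results}
\begin{mainresult}[\bfseries Informal]
Train a two-layer ReLU network for constant time from Gaussian initialization. Let $D$ be the difference between the numbers of copies of two almost identical examples in the sample. For every $\chi:\mathbb Z\to\{\pm1\}$ there is a distribution, giving both examples constant probability, such that with high probability
\[
\chi(D)\,\big(f(x_+)-f(x_-)\big)\ \ge\ \text{a positive constant}.
\]
Here $f$ is the trained network and $x_\pm$ are two fixed inputs.
\end{mainresult}

When $\chi$ is parity, a constant fraction of the training examples are each decisive. A variant of the construction gives expected generalization error of order $\pm1/\sqrt n$. Another choice of $\chi$ keeps the network trained on the sample far from the network trained on the population.

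\textbf{Range of applicability.}
The results cover GF, and GD and SGD with any batch size and any schedule of polynomially small steps. All layers are trained. For two layers the constants are independent of the width, and the conclusions hold for most Gaussian initializations that have a positive output weight. For any deeper fully-connected architecture they hold on an open set of initializations. The outputs and the cumulative loss stay bounded, as \cite{WM} requires.

\textbf{Comparison with known results.}
Table~\ref{tab} shows the worst-case orders. Our lower bounds match the upper bounds, so the rate in \cite{WM} cannot be improved even in expectation.

\begin{table}[ht]
\centering\small
\caption{Worst case over distributions, at constant training time and with small steps.}\label{tab}
\medskip
\begin{tabular}{c|c|c}
\hline\hline
& Stability & Expected generalization error\\\hline
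Convex Lipschitz losses \cite{BFGT} & $O(1/n)$ & $O(1/n)$\\
Networks with smooth activations \cite{HRS} & $O(1/n)$ & $O(1/n)$\\
ReLU networks \cite{WM} & no bound & $O(1/\sqrt n)$\\
\textbf{ReLU networks (this paper)} & $\Theta(1)$, even on average & $\Theta(1/\sqrt n)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Related Work}
\textbf{Upper bounds on stability.}
Following \cite{HRS}, stability bounds were proved in on-average forms \cite{LY}, for shallow networks with smooth activations \cite{RK,LJY}, and for Langevin dynamics without smoothness \cite{Mou}. For homogeneous networks, Ma et al.\ \cite{Ma26} assume that the gradient is uniformly close to that of a smooth function. El Harzli et al.\ \cite{EH} give sufficient conditions for the stability of minimum-norm ReLU interpolants. Our results show that a stability bound for gradient training of ReLU networks needs an assumption beyond bounded time, bounded norm and random initialization.

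\textbf{Lower bounds on stability.}
For convex Lipschitz losses, $K$ steps of size $\eta$ can create instability and overfitting of order $\eta\sqrt K$ \cite{BFGT,AKL}. This tends to zero as $\eta\to0$ at fixed training time $\eta K$. Lower bounds on uniform stability are also known for smooth nonconvex losses \cite{CP,Zhang}. At fixed smoothness, a constant lower bound requires a training time that grows with $n$. Foster et al.\ \cite{FSS} show that gradients of ReLU models have no dimension-free uniform convergence. Our examples have fixed dimension, so their mechanism is different.

\textbf{Computing with gradient steps.}
The closest works in technique store the sample in the iterate and decode it later. This is done with specially designed convex losses in \cite{SSK,Livni}. In \cite{AS,AKMSS}, a specially designed and initialized network emulates a learning algorithm. We borrow the store-and-decode idea. Here the architecture, loss and initialization are standard, and only the data distribution is designed. The decoder is therefore itself randomly sampled, and it must work in continuous time from a random starting point. We also use two familiar phenomena: neurons with small initial weights move together \cite{MBG}, and trajectories can slide along a discontinuity \cite{Fil}.

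\section{Preliminaries}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $e_i$ for the standard basis, and $\sigma(u)=\max\{u,0\}$.

\subsection{Problem Setup}
A sample $S$ consists of $n$ independent examples $z=(x,y)\sim\mu$, with $x\in\mathbb R^d$, $|x|\le1$ and $|y|\le1$. The loss is $\ell(z;\Theta)=\frac12(f(x;\Theta)-y)^2$. Its population and sample means are $\mathcal L_\mu$ and $\mathcal L_n$. Training returns $\Theta_S$ and $f_S=f(\cdot\,;\Theta_S)$, and we put $\Egen=\mathcal L_\mu(\Theta_S)-\mathcal L_n(\Theta_S)$.

Let $S'$ be $S$ with its first example resampled, and let $z\sim\mu$ be independent of both. For a fixed initialization define
\[
\Stab=\E_{S,S',z}\big|\E_{\rm alg}\,\ell(z;\Theta_S)-\E_{\rm alg}\,\ell(z;\Theta_{S'})\big|,
\]
where $\E_{\rm alg}$ averages over mini-batches. A lower bound on $\Stab$ is also one on uniform stability \cite{HRS} and on the replace-one form of hypothesis stability \cite{BE}. Up to a Lipschitz constant, it is also one on on-average model stability \cite{LY}.

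\subsection{Models}
Except in Theorem~\ref{thm:deep}, the model is
\begin{equation}\label{eq:model}
f(x;\Theta)=\sum_{j=1}^m a_j\,\sigma(\ip{w_j}{x}),\qquad \Theta=(a,W).
\end{equation}
This is the two-layer model of \cite{WM} with normalization exponent $p=0$.

\subsection{Optimization Algorithms}
\textbf{Random initialization.} As in \cite{WM}, the entries of $a(0)$ and $W(0)$ are independent centered Gaussians with variances $\kappa^2/m$ and $\kappa^2/(md)$.

\textbf{Update rules.} GF is any absolutely continuous solution of $\dot\Theta\in-\partial\mathcal L_n(\Theta)$, where $\partial$ is the Clarke subdifferential. GD is $\Theta_{k+1}=\Theta_k-\eta_k\nabla\mathcal L_n(\Theta_k)$, with any convention $\sigma'(0)\in[0,1]$. SGD replaces $\mathcal L_n$ by the mean loss on a fresh batch of uniformly random indices.

Given $T$, an algorithm is \emph{admissible} if it is GF stopped at a fixed time $t_f\in[T,2T]$, or GD or SGD with finitely many deterministic steps satisfying
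\[
0<\eta_k\le n^{-12},\qquad t_f:=\sum_k\eta_k\in[T,2T].
\]
This includes the schedules of \cite{WM} with a small initial step. Their cumulative loss is the time integral of $2r(C_y-r)$, where $r=\sqrt{2\mathcal L_n}$ and $C_y\le1$ bounds the labels. It is therefore at most $T$.

\section{Lower Bounds}\label{sec:main}
Fix $\kappa>0$ and $\delta\in(0,1)$. There are positive constants $T,c_0,d_0,n_0$, depending only on $\kappa$ and $\delta$, with the following property. For all $m\ge1$ and $d\ge d_0$ there is a set $\G$ of initializations with
\[
\mathbb P(\Theta(0)\in\G)\ge1-2^{-m}-\delta
\]
such that Theorems~\ref{thm:chi}--\ref{thm:pop} hold for every $n\ge n_0$.

In each theorem $\mu$ is finitely supported and does not depend on the width, the algorithm or the initialization. The conclusion holds for every admissible algorithm and almost every $\Theta(0)\in\G$. Probabilities and expectations refer to the sample and the batches. Let $x_\pm=(e_1\pm e_5)/2$.

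\begin{theorem}[\bfseries Functions of a count]\label{thm:chi}
There are distinct examples $z_1,z_{-1}$, with equal labels and inputs at distance $2n^{-2}$, for which the following holds. Let $D$ be the number of copies of $z_1$ in $S$ minus the number of copies of $z_{-1}$. For every $\chi:\mathbb Z\to\{\pm1\}$ there is $\mu$ with $\mu(z_1)=\mu(z_{-1})\ge c_0$ such that, with probability at least $1-\delta$,
\[
\chi(D)\,\big(f_S(x_+)-f_S(x_-)\big)\ge c_0 .
\]
\end{theorem}

\begin{theorem}[\bfseries Stability]\label{thm:stab}
There is $\mu$ such that $\Stab\ge c_0$.
\end{theorem}

\begin{theorem}[\bfseries Expected generalization error]\label{thm:gap}
There is $\mu$ such that $\E\,\Egen\ge c_0/\sqrt n$, and another such that $\E\,\Egen\le-c_0/\sqrt n$.
\end{theorem}

\begin{theorem}[\bfseries Population training]\label{thm:pop}
For GF or GD, let $f_\mu$ be the result of running the same algorithm on $\mathcal L_\mu$ from the same initialization. There is $\mu$ such that $\|f_S-f_\mu\|_{L^2(\mu)}\ge c_0$ with probability at least $1-\delta$.
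\end{theorem}

\begin{theorem}[\bfseries Deep networks]\label{thm:deep}
Fix a bias-free fully-connected ReLU architecture with scalar output, at least two hidden layers of any widths, and $d\ge6$. Theorems~\ref{thm:chi}--\ref{thm:pop} hold for it with a nonempty open set $\G$ independent of $n$, and with $T,c_0,n_0$ depending only on $\delta$ and the architecture.
\end{theorem}

The sign in Theorem~\ref{thm:chi} is the same for almost all initializations in $\G$. Thus the outcome is reproducible across random seeds, although it can be reversed by moving one training input a distance $n^{-2}$.

\section{Proof Sketch}\label{sec:sketch}
\subsection{Outline}
The data lie in the span of $e_1,\dots,e_6$. Apart from a set of negligible total weight, the neurons with $a_j>0$ follow nearly the same rescaled path. Their first coordinate saturates and their second grows linearly. The ratio of the two acts as a clock that turns groups of examples on and off. Each such neuron passes through three stages.
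\begin{enumerate}
\item \emph{Erasing.} Examples with negative labels confine coordinates $3,4,5$ to a shrinking cone. At its tip these coordinates are essentially zero and the examples become inactive. This removes the randomness of the initialization, which would otherwise swamp the signal.
\item \emph{Reading.} Coordinates $3$ and $4$ grow with a ratio that determines $D$. A table of about $\sqrt n$ thresholds converts this ratio into a tiny drift of coordinate $5$, with sign $\chi(D)$.
\item \emph{Amplifying.} Two opposing examples approach activation together. The tiny lead decides which activates first, and its gradient keeps the other inactive. The lead grows to a constant in constant time.
\end{enumerate}
The frequencies of the erasing and amplifying examples fluctuate by $n^{-1/2}$, far more than the signal. This does no harm, because an inactive ReLU passes exactly zero gradient and these examples are inactive during reading.

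\subsection{The Distribution}
The constants are chosen in the following order. First come $\zeta,A_0>0$ from Lemmas~\ref{lem:basic} and~\ref{lem:sample}, together with $A_1=6\kappa^2/\delta$ and $T=225/A_0$. Next $h>0$ is taken small and $\lambda=h^{16}$. Finally $d_0$ and $n_0$ are taken large. In the proofs, $c,C>0$ and $O(\cdot)$ depend only on $\kappa,\delta$ and not on $h$, while $O_h(\cdot)$ may also depend on $h$.

Put $\varepsilon=n^{-2}$, $J=\lfloor\zeta\sqrt n\rfloor$, and
\[
u_\xi=(1-2\varepsilon)e_1+\varepsilon e_3+\varepsilon\xi e_4,\qquad z_\xi=(u_\xi,\lambda),\qquad x_*=h^4(e_6+h^3e_1).
\]
Let $\xi$ equal $\pm1$ with probability $\zeta^3/2$ each, and $0$ otherwise. Let $k$ be uniform on $\{-J,\dots,J\}$, and put
\[
\theta_k=\frac{15(k-1/2)}{n},\qquad \alpha_{-J}=\chi(-J),\qquad \alpha_k=\chi(k)-\chi(k-1)\quad(k>-J).
\]
For a switch $\varsigma\in\{-1,0,1\}$, the distribution $\mu_{\chi,\varsigma}$ picks one of the following $15$ groups uniformly. Within a row, the signs $\pm$ agree.
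\begin{center}\small
\begin{tabular}{l|c|l|l}
\hline
name & groups & input & label\\\hline
counter & 1 & $u_\xi$ & $\lambda$\\
mirror & 1 & $-u_\xi$ & $-\lambda$\\
clock & 2 & $\pm he_2$ & $\pm\lambda$\\
eraser $(i,\pm)$, $i=3,4,5$ & 6 & $2h^2(\pm e_i-he_2+12h^2e_1)$ & $-\lambda$\\
amplifier $\pm$ & 2 & $(5\pm1)h^2(\pm e_5+he_2-13h^2e_1+he_6)$ & $\lambda$\\
table & 1 & $\varepsilon^2(e_4-\theta_ke_3+\alpha_ke_5)$ & $\lambda$\\
probe & 1 & $x_*+\varsigma\varepsilon e_5$ & uniform on $\{-1,1\}$\\
twin & 1 & $x_*-\varsigma\varepsilon e_5$ & $0$\\\hline
\end{tabular}
\end{center}
All inputs have norm at most $1$. Let $W^{[6]}$ consist of the first six coordinates of the $w_j$, and define
\[
A=\sum_{j:\,a_j(0)>0}a_j(0)^2,\qquad
\G=\big\{A\ge A_0,\ |\Theta(0)|^2\le A_1,\ |W^{[6]}(0)|\le\lambda^3\big\}.
\]

\subsection{Typical Runs and Samples}
For SGD, let $M=(M_j)_{j\le m}$ be the running sum of the differences between each update and the full-batch update at the same point. Here $M_j$ is the block belonging to $(a_j,w_j)$. For GF and GD put $M=0$. A run is \emph{quiet} if $\sum_j\sup_t|M_j(t)|^2\le n^{-11}$.

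\begin{lemma}\label{lem:basic}
For suitable $A_0$ and $d_0$, we have $\mathbb P(\Theta(0)\in\G)\ge1-2^{-m}-\delta$. For $\Theta(0)\in\G$ and any training data, every admissible run satisfies $|\Theta(t)|^2\le A_1+4T$ and is quiet with probability $1-O(1/n)$.
\end{lemma}

Let $\pi$ be the empirical distribution. For population training let $\pi=\mu$; in both cases, counts mean $n$ times masses. Let $N$ be the number of counter examples and $D=n\pi(z_1)-n\pi(z_{-1})$. Let $H$ be the sum of $\alpha_k$ over the table examples with $k\le D$. Let $Y$ be the sum of the probe labels, and $D'$ the number of probes minus the number of twins.

\begin{definition}
We call $\pi$ \emph{balanced} if $|\pi(z)-\mu(z)|\le n^{-1/4}$ for each of the $19$ atoms $z$ outside the table. A balanced $\pi$ \emph{encodes} $b\in\{\pm1\}$ in either of these cases:
\begin{align}
&\varsigma=0,\quad b=\chi(D),\quad |D|\le J,\quad \Big|\frac{nD}{15N}-D\Big|\le\frac14,\quad bH\ge\sqrt n;\label{eq:enc0}\\
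&\varsigma\ne0,\quad b=\varsigma\operatorname{sign}Y,\quad |Y|\ge h^8\sqrt n,\quad |D'|\le h^{-4}\sqrt n.\label{eq:enc1}
\end{align}
\end{definition}

\begin{lemma}\label{lem:sample}
For suitable $\zeta$, the following hold.
\begin{enumerate}
\item[(i)] The sample is balanced with probability $1-O(1/n)$.
\item[(ii)] If $\varsigma=0$, the sample encodes $\chi(D)$ with probability at least $1-\delta/4$. This remains true given that its first example is $z_0$, or given that it is $z_1$. Also, $\mu$ itself encodes $\chi(0)$.
\item[(iii)] If $\varsigma\ne0$, the sample encodes $\varsigma\operatorname{sign}Y$ with probability $1-O(h^8)$.
\end{enumerate}
\end{lemma}

\subsection{Analysis of the Dynamics}
The theorems follow from one deterministic statement.

\begin{proposition}\label{prop:key}
Fix $\mu_{\chi,\varsigma}$ and an admissible algorithm. For almost every $\Theta(0)\in\G$, every quiet run on a balanced $\pi$ returns a function $f$ that is $C\lambda$-Lipschitz on the span of $e_1,\dots,e_6$. If moreover $\pi$ encodes $b$, then
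\[
b\,\big(f(x_+)-f(x_-)\big)\ge\tfrac12\lambda h^2,\qquad b\,\big(f(x_*)-F\big)\ge\lambda h^7,
\]
where $F=O(\lambda h^7)$ depends only on $\Theta(0)$ and $t_f$.
\end{proposition}

The lemmas are proved in Appendix~\ref{app:lem}, the proposition in Appendix~\ref{app:dyn}, and the theorems in Appendix~\ref{app:thm}.

\section{Comparison with Upper Bounds}
The upper bounds in Table~\ref{tab} come from known arguments. We recall why they apply to the same admissible runs from $\G$, for every distribution.

\textbf{ReLU networks.} The networks with $|\Theta|\le R$ have Rademacher complexity at most an absolute constant times $R^2/\sqrt n$ \cite[Theorem 1]{GRS}. By Lemma~\ref{lem:basic}, symmetrization and contraction, $\E|\Egen|\le C/\sqrt n$. This is the argument of \cite{WM}. The loss is bounded, so also $\Stab\le C$. Hence Theorems~\ref{thm:stab} and~\ref{thm:gap} have the optimal order in $n$, and the unstable runs of Theorem~\ref{thm:stab} do generalize.

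\textbf{Smooth activations.} Suppose instead that $\sigma(0)=0$, $|\sigma'|\le1$ and $\sigma'$ is Lipschitz, and let $C$ depend on $\sigma$ too. Homogeneity in the output layer bounds $|a|$, and Gronwall's inequality then bounds $|W|$. On bounded sets $\nabla\ell$ is bounded and Lipschitz, uniformly in $m$ and $d$. If the runs on $S$ and $S'$ share their batch indices, their expected distance satisfies
\[
\Delta_{k+1}\le(1+C\eta_k)\Delta_k+C\eta_k/n,
\]
with the analogous inequality for GF. As in \cite{HRS}, this gives $\Stab\le C/n$ and $|\E\,\Egen|\le C/n$. The kink of the ReLU thus costs a factor $n$ in stability and a factor $\sqrt n$ in expected generalization error.

\section{Conclusion}
The absence of stability bounds noted by Wang and Ma reflects a real failure of stability. In the regime of their theorems, a trained ReLU network can depend on the parity of a count in its sample, and their rate $1/\sqrt n$ is attained in expectation.

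These are worst-case results. The distributions depend on $n$, the constant $c_0$ is very small, $d_0$ is very large, and the exponent in $\eta_k\le n^{-12}$ is not optimized. For deep networks we obtain only a positive probability over the initialization. We do not know whether a single distribution can keep $\Stab$ bounded away from zero for all $n$.

\appendix
\section{Proof Details of Lemmas~\ref{lem:basic} and~\ref{lem:sample}}\label{app:lem}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:basic}]
We have $\mathbb P(A=0)=2^{-m}$, $\E A=\kappa^2/2$ and $\operatorname{Var}A\le3\kappa^4/m$. So some $A_0>0$ gives $\mathbb P(0<A<A_0)\le\delta/3$ for all $m$: use Chebyshev's inequality for large $m$, and decrease $A_0$ to handle the finitely many others. Also $\E|\Theta(0)|^2=2\kappa^2$ and $\E|W^{[6]}(0)|^2=6\kappa^2/d$. By Markov's inequality, the other two conditions each fail with probability at most $\delta/3$ once $d\ge18\kappa^2/(\delta\lambda^6)$.

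The norm bound uses the homogeneity identity $\ip{\Theta}{\nabla f}=2f$, as in \cite{WM}. Since $(y-f)f\le1/4$, any average $G$ of loss gradients satisfies $-2\ip{\Theta}{G}\le1$. Hence $\frac{d}{dt}|\Theta|^2\le1$ for GF, and
\[
|\Theta_{k+1}|^2\le|\Theta_k|^2+\eta_k+\eta_k^2|G_k|^2
\]
for GD and SGD. On the ball $|\Theta|^2\le A_1+4T$ we have $|G_k|\le C$, so $\eta_k|G_k|^2\le1$ for large $n$. Induction gives $|\Theta(t)|^2\le A_1+2t$.

Given the sample, $M$ is a martingale. Doob's inequality for each block gives
\[
\E_{\rm alg}\sum_j\sup_t|M_j(t)|^2\le C\sum_k\eta_k^2\le Cn^{-12}.
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:sample}]
Part (i) is Hoeffding's inequality.

For (ii), the following estimates hold with or without the conditioning, and with absolute constants. Since $\E D^2\le\zeta^3n+1$, we have $|D|\le J$ except with probability $\zeta+o(1)$. Except with probability $O(\zeta^2)+o(1)$, we have $|N-n/15|\le\sqrt n/(120\zeta)$, and both $N$ and the number $N_T$ of table examples are at least $n/30$. On these events
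\[
\Big|\frac{nD}{15N}-D\Big|=\frac{|D|\,|N-n/15|}{N}\le\frac14 .
\]
Now condition on the positions of the table examples and on the values of all other examples. Then $H$ is a sum of $N_T$ independent variables bounded by $2$. The $\alpha_k$ telescope, so each variable has mean $\chi(D)/(2J+1)$. Thus $\chi(D)H$ has mean at least $\sqrt n/(90\zeta)$ and variance at most $4n$. For $\zeta\le1/200$, it is below $\sqrt n$ with probability $O(\zeta^2)$. Choose $\zeta$ so that the total failure probability is at most $\delta/4$ for large $n$. For $\pi=\mu$ we have $D=0$, $N=n/15$ and $\chi(0)H=n/(15(2J+1))\ge\sqrt n$.

For (iii), apply the central limit theorem to $Y$ and Chebyshev's inequality to $D'$.
\end{proof}

\section{Proof Details of the Dynamics}\label{app:dyn}
This appendix proves Proposition~\ref{prop:key}. Coordinates beyond the sixth neither move nor affect the outputs considered, so we regard $w_j$ as a vector in $\mathbb R^6$. Put $\nu=n^{-5}$. Statements about derivatives hold almost everywhere.

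\subsection{A common form for the three algorithms}
The hyperplanes $\ip{w_j}{x}=0$, for $x$ in the support of $\mu$, divide the parameter space into open cells. On each cell a GD or SGD update is a polynomial map. Its Jacobian determinant is a nonzero polynomial, because the Hessian of the cell's loss at $\Theta=0$ has operator norm at most $1$ and $\eta_k<1$. Preimages of null sets are therefore null. There are finitely many samples and batch sequences, so for almost every $\Theta(0)$ no iterate lies on a hyperplane. For GF, every Clarke subgradient is a convex combination of the gradients of the adjacent cells.

For GD and SGD, interpolate $\Theta$ and $M$ linearly between the times $\sum_{l<k}\eta_l$, and let $\underline t$ be the last such time up to $t$. For GF let $\underline t=t$. Write $\pi(x)$ for the mass of the input $x$, $\bar y(x)$ for its mean label under $\pi$, and
\[
\rho(x)=\big(\bar y(x)-f(x;\Theta(\underline t))\big)/\lambda .
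\]
In all cases,
\begin{equation}\label{eq:dyn}
\begin{aligned}
\frac{d}{dt}(w_j-M_j^w)&=\lambda\,a_j(\underline t)\sum_x\pi(x)\rho(x)\gamma_j(x)\,x,\\
\frac{d}{dt}(a_j-M_j^a)&=\lambda\sum_x\pi(x)\rho(x)\,\sigma(\ip{w_j(\underline t)}{x}).
\end{aligned}
\end{equation}
The gate $\gamma_j(x)\in[0,1]$ equals $1$ (\emph{on}) if $\ip{w_j(\underline t)}{x}>0$, and $0$ (\emph{off}) if this product is negative. By the preceding paragraph, $\gamma_j(x)+\gamma_j(-x)=1$ whenever both inputs occur.

\subsection{Rescaling}
Balance gives $|\bar y(x)|\le\lambda$ for every input, including the probe. By Lemma~\ref{lem:basic} and \eqref{eq:dyn},
\[
|W(t)|\le\lambda^3+n^{-11/2}+C\int_0^t\big(\lambda+|W(\underline{t'})|\big)\,dt' .
\]
Gronwall's inequality gives $|W|\le C\lambda$. So $f$ is $C\lambda$-Lipschitz in $x$ at all times, which is the first claim of the proposition. It also follows that $\rho=O(1)$, and that $\rho(x)=\pm1+O(|x|)$ when $x$ has label $\pm\lambda$.

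Let $m_j=\sup_t|M_j|$. From \eqref{eq:dyn},
\[
\sup_t|w_j|\le|w_j(0)|+m_j+C\lambda\sup_t|a_j|,\qquad \sup_t|a_j-a_j(0)|\le m_j+C\lambda\sup_t|w_j| .
\]
Since $\lambda$ is small, these imply
\begin{equation}\label{eq:neuron}
\begin{aligned}
\sup_t|w_j|&\le C\big(|w_j(0)|+m_j+\lambda|a_j(0)|\big),\\
\sup_t|a_j-a_j(0)|&\le C\big(\lambda|w_j(0)|+m_j+\lambda^2|a_j(0)|\big).
\end{aligned}
\end{equation}
Call $j$ \emph{good} if $|w_j(0)|<\lambda^2|a_j(0)|$ and $m_j<\nu|a_j(0)|$. The other neurons satisfy $\sum a_j(0)^2\le\lambda^2+1/n$. By \eqref{eq:neuron} and Cauchy--Schwarz, they contribute $O(\lambda^3)|x|$ to $f(x)$ in total.

Let $P_+$ and $P_-$ be the sets of good neurons with $a_j(0)>0$ and $a_j(0)<0$. Put $\omega_j=a_j(0)^2/A$ and $\Omega_\pm=\sum_{P_\pm}\omega_j$. Then $\Omega_+=1-O(\lambda^2)$ and $\Omega_-=O(1)$. For good $j$ define
\[
s=\frac{At}{15},\qquad v_j(s)=\frac{A\,(w_j(t)-M^w_j(t))}{\lambda\,a_j(0)} .
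\]
The final time satisfies $15\le s_f\le C$. Equations \eqref{eq:dyn} and \eqref{eq:neuron} give $v_j(0)=O(\lambda)$, $v_j=O(1)$, and
\begin{gather}
v_j'=15\,g_j\sum_x\pi(x)\rho(x)\gamma_j(x)\,x,\qquad g_j=\frac{a_j(\underline t)}{a_j(0)}=1+O(\lambda^2),\label{eq:v}\\
\frac{f(x)}{\lambda}=\sum_{P_+}\omega_j\sigma(\ip{v_j}{x})-\sum_{P_-}\omega_j\sigma(-\ip{v_j}{x})+O(\lambda^2)|x|.\label{eq:f}
\end{gather}
The vector $Aw_j(\underline t)/(\lambda a_j(0))$, which determines the gates, differs from $v_j(s)$ by $O_h(\nu)$. In particular \eqref{eq:f} holds with $f$ taken at either $t$ or $\underline t$.

\subsection{The clock}
\begin{lemma}\label{lem:clock}
For $j\in P_\pm$ and $s\in[0,s_f]$,
\begin{gather*}
v_{j,1}'=e^{-\Omega_\pm s}+O(h),\qquad v_{j,2}'=h+O(h^2),\\
v_{j,i}'=O(h^2)\quad(i=3,4,5),\qquad -Ch^4\le v_{j,6}'\le Ch^3 .
\end{gather*}
For $s\ge h$ we have $v_{j,1}\ge h/2$ and $\rho(u_\xi)=e^{-s}+O(h)$. For $s\ge1$ we have $v_{j,1}\ge c$ and $\ip{v_j}{x_*}\ge ch^7$.
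\end{lemma}

\begin{proof}
The bounds for coordinates $2$ to $6$ follow directly from \eqref{eq:v} and balance. For coordinate $2$, the two clock gates sum to $1$. For coordinate $6$, the amplifiers contribute nonnegative terms, and the probe and twin contribute $O(h^4)$.

In coordinate $1$, all groups except the counter and mirror contribute $O(h^4)$. On $[0,h]$ we have $v_j=O(h)$, and hence $f/\lambda=O(h)$. Since $\gamma_j(u_\xi)+\gamma_j(-u_\xi)=1$, we get $v_{j,1}'=1+O(h)$ there, and $v_{j,1}(h)=h+O(h^2)$.

Consider the maximal interval starting at $h$ on which $v_{j,1}\ge h/2$ for all good $j$. On it, the counter is on and the mirror is off for $P_+$, and the reverse holds for $P_-$. Put $X_\pm=\sum_{P_\pm}\omega_jv_{j,1}$. Then \eqref{eq:v} and \eqref{eq:f} give
\[
v_{j,1}'=1-X_\pm+O(h),\qquad X_\pm'=\Omega_\pm(1-X_\pm)+O(h).
\]
Thus $1-X_\pm=e^{-\Omega_\pm s}+O(h)$. Since $\Omega_\pm s=O(1)$, we have $v_{j,1}'\ge c$ for small $h$, so the interval extends to $s_f$. The remaining claims follow by integration and from \eqref{eq:f}.
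\end{proof}

Fix $j\in P_+$ and drop the index $j$. Define
\[
Z_i=\frac{v_i}{h^2}\quad(i=3,4,5),\qquad q_1=\frac{v_2}{h}-12v_1,\qquad q_2=\frac{v_2}{h}-13v_1+\frac{v_6}{h}.
\]
The inner product of $v$ with the input of eraser $(i,\pm)$ is a positive multiple of $\pm Z_i-q_1$. For amplifier $\pm$ it is a positive multiple of $\pm Z_5+q_2$. There is $K=O_h(1)$ such that each of these gates is on when its expression exceeds $K\nu$, and off when its expression is below $-K\nu$. By \eqref{eq:v},
\begin{equation}\label{eq:Z}
Z_i'=-2\tilde\gamma_{i,+}+2\tilde\gamma_{i,-}+\mathbf 1_{i=5}\,(6\tilde\gamma_+-4\tilde\gamma_-)+O_h(\varepsilon),
\end{equation}
where each $\tilde\gamma$ is the corresponding eraser or amplifier gate times a factor $1+O(h)$.

By Lemma~\ref{lem:clock},
\begin{equation}\label{eq:q}
q_1'=1-12e^{-s}+O(h),\qquad q_2'=1-13e^{-s}+O(h),\qquad q_2\le q_1-h/4\ \text{ for }s\ge h,
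\end{equation}
and $q_1(0),q_2(0)=O(\lambda/h)$. Hence $q_1(h)=-11h+O(h^2)$, and $q_1$ stays negative until its unique later zero $s_1\in(11.9,12.1)$. For $s\ge11$ both derivatives lie in $[0.9,1.1]$. Let $s_*\in(12.9,13)$ be the positive solution of $s=13(1-e^{-s})$.

\subsection{Erasing}
By \eqref{eq:Z} we have $|Z_i'|\le9$, so $|Z_i(h)|\le10h<-q_1(h)$. We claim that
\begin{equation}\label{eq:cone}
|Z_i|+q_1\le K\nu\qquad\text{on }[h,s_1],\quad i=3,4,5.
\end{equation}
As long as all three left sides are at most $2K\nu$, both amplifiers are off by \eqref{eq:q}. Suppose that at such a time $|Z_i|+q_1>K\nu$, and say $Z_i>0$; the other sign is symmetric. Since $q_1\le0$, eraser $(i,+)$ is on and eraser $(i,-)$ is off. Therefore
\[
(|Z_i|+q_1)'\le-2+1+O(h)<0 .
\]
So no left side can rise above $K\nu$, which proves \eqref{eq:cone}. In particular $|Z_i(s_1)|\le K\nu$.

Let $s_2$ be the first time after $s_1$ at which $|Z_5|+q_2=-2K\nu$. The amplifiers are off up to that time. For $s\ge s_1$ we have $q_1\ge0.9(s-s_1)$, so whenever $|Z_i|>K\nu$ the eraser that would increase $|Z_i|$ is off. Consequently, up to time $s_2$,
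\begin{equation}\label{eq:small}
|Z_i(s)|\le K\nu+O_h(\varepsilon)(s-s_1).
\end{equation}
Together with \eqref{eq:q}, this shows that $s_2$ exists and equals $s_*+O(h)$. It also shows that all erasers are off on
\[
I=[s_1+3K\nu,\ s_2].
\]
The interval $I$ has length at least $1/2$, and $v_3,v_4,v_5=O_h(\nu)$ at its left end.

\subsection{Reading}
Assume from now on that $\pi$ encodes $b$. We show that
\begin{equation}\label{eq:lead}
b\,v_5(s_2)\ge c\,n^{-9/2}.
\end{equation}

\textbf{I. The case $\varsigma=0$.} On $I$, only the counter and the table move coordinates $3,4,5$. The Lipschitz bound gives $\rho(u_\xi)=\rho(u_0)+O(\varepsilon)$, and Lemma~\ref{lem:clock} gives $\rho(u_0)\ge c$. Hence
\[
v_3'=15g\varepsilon\rho(u_0)\frac Nn+O(\varepsilon^2),\qquad
v_4'=15g\varepsilon\rho(u_0)\frac Dn+O(\varepsilon^2),\qquad v_5'=O(\varepsilon^2).
\]
With $\tau=s-s_1$, integration gives
\begin{equation}\label{eq:ratio}
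v_3\ge c\varepsilon\tau-O_h(\nu),\qquad \Big|v_4-\frac DNv_3\Big|+|v_5|\le C\varepsilon^2\tau+O_h(\nu).
\end{equation}
The gate of table entry $k$ is therefore decided by the sign of a quantity of the form
\[
(D/N-\theta_k)\,v_3+O(\varepsilon^2\tau)+O_h(\nu).
\]
By \eqref{eq:enc0}, $D/N-\theta_k$ is at least $1/n$ for $k\le D$ and at most $-1/n$ for $k>D$. When $\tau\ge1/n$, the first term has absolute value at least $cn^{-3}\tau$, and the errors are $O_h(n^{-4}\tau)$. So entry $k$ is on for $k\le D$ and off for $k>D$.

On the table $\rho=1+O(\varepsilon^2)$. Thus for $s\in I$ with $\tau\ge1/n$,
\[
b\,v_5'=15g\varepsilon^2\,\frac{bH}{n}+O(\varepsilon^4)\ge n^{-9/2}.
\]
At $\tau=1/n$ we have $v_5=O_h(n^{-5})$ by \eqref{eq:ratio}. This proves \eqref{eq:lead}.

\textbf{II. The case $\varsigma\neq0$.} By Lemma~\ref{lem:clock}, the probe and twin are on throughout $I$. Their outputs equal $f(x_*)+O(\lambda\varepsilon)$, and the table contributes $O(\varepsilon^2)$ to $v_5'$. Hence
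\[
v_5'=\frac{15g\varsigma\varepsilon}{\lambda n}\big(Y-D'f(x_*)\big)+O(\varepsilon^2).
\]
By \eqref{eq:enc1}, $|D'f(x_*)|\le Ch^{12}\sqrt n\le|Y|/2$. So $b\,v_5'\ge n^{-5/2}$ on $I$, and \eqref{eq:lead} follows.

\subsection{Amplifying}
At time $s_2$, by \eqref{eq:lead},
\[
bZ_5+q_2=-2K\nu,\qquad -bZ_5+q_2\le-cn^{-9/2}.
\]
During the next $4K\nu$ units of time, every $Z_i$ and $q_i$ changes by $O_h(\nu)=o(n^{-9/2})$. So amplifier $-b$ and the erasers remain off, and $(bZ_5+q_2)'\ge0.8$. At the end of this period $bZ_5+q_2>K\nu$, so amplifier $b$ is on.

From then on, while amplifier $b$ is on and amplifier $-b$ is off, \eqref{eq:Z} gives
\[
bZ_5'\ge4-2-O(h)\ge1.5>q_2'>0,
\]
whatever the erasers do. Thus $bZ_5+q_2$ increases and $-bZ_5+q_2$ decreases, so the two gates keep their values until $s_f$.

Both amplifiers were off on $[h,s_2]$. The interval $[0,h]$, the probe and the twin contribute $O(h^4)$ to $v_6$. We conclude that every $j\in P_+$ satisfies
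\begin{equation}\label{eq:final}
b\,v_{j,5}(s_f)\ge h^2,\qquad v_{j,6}(s_f)=h^3\big((5+b)(s_f-s_*)+O(h)\big).
\end{equation}

\subsection{The output}
By Lemma~\ref{lem:clock}, at time $s_f$ every good $v_j$ has positive inner product with $x_+$, $x_-$ and $x_*$. For these inputs the second sum in \eqref{eq:f} vanishes and the first is linear. By \eqref{eq:final},
\begin{gather*}
b\,\big(f(x_+)-f(x_-)\big)\ge\lambda\big(\Omega_+h^2-C\lambda^2\big)\ge\tfrac12\lambda h^2,\\
f(x_*)=\lambda h^7\big((5+b)(s_f-s_*)+1-e^{-s_f}+O(h)\big).
\end{gather*}
Put $F=\lambda h^7\big(5(s_f-s_*)+1-e^{-s_f}\big)$. Since $s_f-s_*\ge2$, we get $b(f(x_*)-F)\ge\lambda h^7$. This proves Proposition~\ref{prop:key}. \qed

\section{Proof Details of Section~\ref{sec:main}}\label{app:thm}
The constant $c_0$ is the smallest of the positive constants obtained below.

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:chi}]
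Take $\mu_{\chi,0}$, for which $\mu(z_{\pm1})=\zeta^3/30$. With probability at least $1-\delta/4-O(1/n)$, the sample encodes $\chi(D)$ and the run is quiet. Apply Proposition~\ref{prop:key}.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:stab}]
Take $\mu_{\chi,0}$ with $\chi(k)=(-1)^k$. With probability $\zeta^3(1-\zeta^3)/450$, the first example of $S$ is $z_1$ and that of $S'$ is $z_0$. The two values of $D$ then differ by $1$. By Lemma~\ref{lem:sample}(ii), with conditional probability at least $1/2$ the samples encode opposite signs. For such a pair, Proposition~\ref{prop:key} and Lemma~\ref{lem:basic} give
\[
\big|\E_{\rm alg}f_S(x_*)-\E_{\rm alg}f_{S'}(x_*)\big|\ge2\lambda h^7-O(1/n)\ge\lambda h^7 .
\]
Now $\ell((x_*,-1);\Theta)-\ell((x_*,1);\Theta)=2f(x_*;\Theta)$. So the expected losses differ by at least $\lambda h^7$ on one of the examples $(x_*,\pm1)$. Each has probability $1/30$.
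\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:gap}]
Take $\mu_{\chi,\varsigma}$ with $\chi\equiv1$ and $\varsigma=\pm1$, and let $x_p=x_*+\varsigma\varepsilon e_5$. The probe labels have mean zero under $\mu$, so expanding the square gives
\[
\Egen=\sum_z(\mu-\pi)(z)\,\frac{y^2}{2}+\frac Yn f_S(x_p)+\mathcal R,
\]
where
\[
\mathcal R=\sum_z(\mu-\pi)(z)\Big(\frac{f_S(x)^2}{2}-yf_S(x)\,\mathbf 1_{z\text{ is not a probe}}\Big).
\]
The first sum has expectation zero. So does $YF/n$, because $F$ does not depend on the sample. Hence
\[
\varsigma\,\E\,\Egen=\frac1n\,\E\big[\varsigma Y(f_S(x_p)-F)\big]+\varsigma\,\E\,\mathcal R .
\]

Let $B$ be the event that the sample is balanced and the run is quiet. Its complement has probability $O(1/n)$ and, by the norm bound, contributes $O(1/n)$. On $B$, the bracket in $\mathcal R$ is $O(\lambda^2)$ on the $19$ atoms outside the table and $O(\varepsilon^2)$ on the table. Since $\E|(\mu-\pi)(z)|\le n^{-1/2}$, we get $\E[|\mathcal R|\mathbf 1_B]\le C\lambda^2/\sqrt n$.

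Let $E\subset B$ be the event that \eqref{eq:enc1} also holds, so that $\mathbb P(E^c)=O(h^8)$. On $E$, Proposition~\ref{prop:key} gives $\varsigma Y(f_S(x_p)-F)\ge\frac12\lambda h^7|Y|$. On $B\setminus E$ it gives $|f_S(x_p)-F|\le C\lambda h^4$, because $|x_p|\le2h^4$. By the central limit theorem $\E|Y|\ge c\sqrt n$, and by Cauchy--Schwarz $\E[|Y|\mathbf 1_{E^c}]\le Ch^4\sqrt n$. Altogether,
\[
\varsigma\,\E\,\Egen\ge\frac{c\lambda h^7-C\lambda h^8-C\lambda^2}{\sqrt n}-\frac Cn .
\]
Since $\lambda=h^{16}$, this is at least $c\lambda h^7/(2\sqrt n)$ for small $h$ and large $n$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:pop}]
Take $\mu_{\chi,0}$ with $\chi(0)=-1$ and $\chi(k)=1$ otherwise. The population encodes $-1$. By the central limit theorem, $\mathbb P(D=0)\to0$. So with probability at least $1-\delta$, the sample encodes $+1$, and then $f_S(x_*)-f_\mu(x_*)\ge2\lambda h^7$. The input $x_*$ has probability $2/15$.
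\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:deep}]
Constants may now depend on the architecture. Let $\G$ be the set on which the first layer satisfies $|W(0)|<\lambda^3$ and all higher weights lie in $(1,2)$. While the higher weights are positive, the higher ReLUs act as the identity. The network then has the form \eqref{eq:model}, where $a_j$ is the sum, over paths from neuron $j$ to the output, of the products of the weights. In particular $a_j(0)\ge1$. Take $A_0=1$, and let $A_1$ bound both $|\Theta(0)|^2$ and $A$ on $\G$, uniformly over $\lambda\le1$.

The norm and martingale bounds of Lemma~\ref{lem:basic} hold with other constants, since $\ip{\Theta}{\nabla f}=(L+1)f$ for $L$ hidden layers. The null-set argument applies in the region of positive higher weights, because the Hessian of each cell's loss now vanishes at the origin. The first equation of \eqref{eq:dyn} is unchanged there.

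Consider a quiet run on a balanced $\pi$, up to the first time a higher weight leaves $(1/2,3)$. As before, $|W|=O(\lambda)$ and $\rho=O(1)$. The full-batch gradient in a higher weight is a sum of products of mean residuals $O(\lambda)$, activations $O(\lambda)$ and bounded factors. So these weights move by $O(\lambda^2)$ and never leave the interval. It follows that every neuron lies in $P_+$, that $g_j=1+O(\lambda^2)$, and that \eqref{eq:v} and \eqref{eq:f} hold. The rest of Appendix~\ref{app:dyn} and the four proofs above use only these facts.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AKMSS} E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS}, 2021.
\bibitem{AS} E. Abbe and C. Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.
\bibitem{AKL} I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). \emph{COLT}, 2021.
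\bibitem{BFGT} R. Bassily, V. Feldman, C. Guzm\'an and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}, 2020.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem{CP} Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. \emph{ICML}, 2018.
\bibitem{EH} O. El Harzli, Y. Nam, I. Kuzborskij, B. Cuenca Grau and A. A. Louis. Sufficient conditions for stability of minimum-norm interpolating deep ReLU networks. arXiv:2602.13910, 2026.
\bibitem{Fil} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{FSS} D. Foster, A. Sekhari and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. \emph{NeurIPS}, 2018.
\bibitem{GRS} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
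\bibitem{HRS} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{LJY} Y. Lei, R. Jin and Y. Ying. Stability and generalization analysis of gradient methods for shallow neural networks. arXiv:2209.09298, 2022.
\bibitem{LY} Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{Livni} R. Livni. The sample complexity of gradient descent in stochastic convex optimization. \emph{NeurIPS}, 2024.
\bibitem{Ma26} W. Ma, Y. Sui, J. Teng, B. Wang, J. Xu and J. Yang. Generalization bounds of stochastic gradient descent in homogeneous neural networks. arXiv:2602.22936, 2026.
\bibitem{MBG} H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
\bibitem{Mou} W. Mou, L. Wang, X. Zhai and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. \emph{COLT}, 2018.
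\bibitem{RK} D. Richards and I. Kuzborskij. Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel. \emph{NeurIPS}, 2021.
\bibitem{SSK} M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. \emph{ALT}, 2025.
\bibitem{WM} M. Wang and C. Ma. Generalization error bounds for deep neural networks trained by SGD. arXiv preprint, June 2022.
\bibitem{Zhang} Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen and M. Goswami. Stability of SGD: Tightness analysis and improved bounds. \emph{UAI}, 2022.
\end{thebibliography}

\end{document}
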